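# Technical note: A short proof of the finite-time regret bound for Kiefer-Wolfowitz stochastic approximation and multi-product dynamic pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong, Li, and Luo (2020) proved that the Kiefer-Wolfowitz stochastic approximation (KWSA) algorithm has expected cumulative regret at most $\kappa_1\sqrt T+\kappa_2$ for every horizon $T$, and deduced the same bound for nonparametric multi-product dynamic pricing. We give a short, self-contained proof of these results. Their step sizes are too small for the usual telescoping argument of online gradient descent, which leaves an uncancelled multiple of the cumulative squared error. We show that this remainder can be absorbed: the telescoped inequality bounds the normalized cumulative error by a fraction of itself plus a constant. The proof needs neither an induction on the rate nor a lemma on recursive sequences, and it yields the mean squared error bound as a by-product.

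**KEYWORDS**

dynamic pricing and learning, finite-time regret, Kiefer-Wolfowitz algorithm, stochastic approximation

## 1 | INTRODUCTION

A seller who does not know how demand responds to prices has to experiment, and experiments cost revenue. Over $T$ periods, the worst-case expected loss, or regret, is at least of order $\sqrt T$ even for parametric demand (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014). Hong, Li, and Luo (2020) showed that a variant of the algorithm of Kiefer and Wolfowitz (1952) attains this order for several products and without a parametric model. Their main theorem bounds the regret by $\kappa_1\sqrt T+\kappa_2$ for all $T$. It applies to smooth objectives with strong convexity constant $B_1$, and to step sizes $\gamma/n$ with $1/(4B_1)<\gamma<1/(2B_1)$. In this note we give a simpler proof of that theorem.

Two streams of literature supply proofs of such bounds. The first is stochastic approximation, where one solves a recursion for the mean squared error (MSE) and then sums the resulting rate. Hong et al. (2020), building on Nemirovski, Juditsky, Lan, and Shapiro (2009), obtain a nonlinear recursion and solve it by induction in an appendix. Broadie, Cicek, and Zeevi (2011) also bound the MSE of the Kiefer-Wolfowitz algorithm by induction. Alternatively, one can linearize the recursion with Young's inequality and apply the lemma of Chung (1954), as Dai (2015, Theorem 1) does for the asymptotic rate in one dimension. Combining this with a finite-time Chung lemma (Jiang, Li, Milzarek, & Qiu, 2024, Lemma 2.4) is the shortest earlier route to the theorem that we know. The work of solving the recursion then lies in the proof of that lemma.

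The second stream is online convex optimization, where one multiplies the one-step inequality by $n$ and lets the sum telescope (Hazan, Agarwal, & Kale, 2007). Bach and Perchet (2016) and Akhavan, Pontil, and Tsybakov (2020) use this method with gradients estimated from function values. It is very short, but it relies on a step constant such as $1/B_1$ or $2/B_1$, large enough to cancel the squared distances. This cancellation fails throughout the range considered by Hong et al. (2020). For sums that do not cancel, Lacoste-Julien, Schmidt, and Bach (2012, Section 5) point to a separately proved MSE bound as the remedy.

Our observation is that *no separate MSE bound is needed*. Let $S_n$ be the sum of the first $n$ MSEs. Telescoping shows that the next MSE is at most $\rho S_n/n+\mathcal O(n^{-1/2})$ for some $\rho<1/2$. Summing this inequality bounds the largest value of $S_n/\sqrt n$ by $2\rho$ times itself plus a constant, and $2\rho<1$.

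The one-step estimate, Young's inequality and the telescoping are taken from the works above. Passing to a running maximum is also a familiar device, used for inexact gradient methods by Schmidt, Le Roux, and Bach (2011). Our contribution is to close the telescoping argument in this way for small step sizes. The regret bounds themselves are due to Hong et al. (2020).

Section 2 proves the bounds for the KWSA algorithm, Section 3 applies them to pricing, and Section 4 concludes. Theorems 1–3 below contain the theorems with the same numbers in Hong et al. (2020).

## 2 | KWSA ALGORITHM AND FINITE-TIME REGRET

Let $\Omega\subset\mathbb R^d$ be compact and convex. The problem is

$$\min_{\mathbf x\in\Omega}\ \{f(\mathbf x):=\mathrm E[F(\mathbf x,\xi)]\},\tag{1}$$

where one noisy value of $f$ can be observed per period. Write $\Pi_\Omega$ for the Euclidean projection onto $\Omega$ and $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors, and set $\mathbf e_0=\mathbf 0$.

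---

**ALGORITHM 1** Online KWSA algorithm (Hong et al., 2020)

**Initialization.** Choose $\mathbf x_1\in\Omega$ and positive sequences $\{a_n\}$ and $\{c_n\}$. Repeat the following steps for $n=1,2,\dots$.

**Step 1. Evaluation.** For $i=0,\dots,d$, in period $t=(n-1)(d+1)+i+1$, use $\widetilde{\mathbf x}_t=\mathbf x_n+c_n\mathbf e_i$ and observe $Y_{n,i}=F(\widetilde{\mathbf x}_t,\xi_{n,i})$.

**Step 2. Update.** Set

$$\mathbf G_n=\frac1{c_n}(Y_{n,1}-Y_{n,0},\dots,Y_{n,d}-Y_{n,0})^{\mathrm T},\qquad \mathbf x_{n+1}=\Pi_\Omega(\mathbf x_n-a_n\mathbf G_n).$$

---

Here each $\xi_{n,i}$ is a copy of $\xi$ independent of the earlier iterations. With $\mathbf x^*$ the minimizer in Problem (1), the regret over $T$ periods is

$$R(T)=\sum_{t=1}^T\mathrm E[f(\widetilde{\mathbf x}_t)-f(\mathbf x^*)].$$

We work under the four assumptions of Hong et al. (2020).

**Assumption 1** For some finite $M>0$, $\mathrm E[F(\mathbf x,\xi)^2]\le M$ for all $\mathbf x$.

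**Assumption 2** The function $f$ has continuous second derivatives.

**Assumption 3** For some $B_1>0$ and all $\mathbf x,\mathbf y\in\Omega$,
$$f(\mathbf y)\ge f(\mathbf x)+\nabla f(\mathbf x)^{\mathrm T}(\mathbf y-\mathbf x)+\tfrac12B_1\|\mathbf y-\mathbf x\|^2.$$

**Assumption 4** The minimizer $\mathbf x^*$ is an interior point of $\Omega$.

> *Remark* 1 The point $\mathbf x_n+c_n\mathbf e_i$ may lie outside $\Omega$, and with no condition there $R(T)$ need not be defined. Hong et al. (2020) state Assumptions 1 and 2 on $\Omega$ but also apply them at such points, in deriving their Equations (7), (9) and (14). We make this convention explicit: the two assumptions hold on the closed convex hull $\Omega_+$ of $\Omega$ and the points that the algorithm can evaluate. This set is compact for bounded $\{c_n\}$. Outside $\Omega$ we use, as they do, only the evaluated points and the segments joining them to $\mathbf x_n$ and $\mathbf x^*$.

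Let $B_2>0$ bound $\|\nabla^2f\|$ on $\Omega_+$. Taylor's theorem gives

$$|f(\mathbf y)-f(\mathbf x)-\nabla f(\mathbf x)^{\mathrm T}(\mathbf y-\mathbf x)|\le\tfrac12B_2\|\mathbf y-\mathbf x\|^2,\qquad \mathbf x,\mathbf y\in\Omega_+.\tag{2}$$

Assumption 4 gives $\nabla f(\mathbf x^*)=\mathbf 0$. Adding the inequalities of Assumption 3 for the pairs $(\mathbf x,\mathbf x^*)$ and $(\mathbf x^*,\mathbf x)$ therefore gives

$$\nabla f(\mathbf x)^{\mathrm T}(\mathbf x-\mathbf x^*)\ge B_1\|\mathbf x-\mathbf x^*\|^2,\qquad\mathbf x\in\Omega.\tag{3}$$

We also use the elementary bound

$$\sum_{k=1}^nk^{-1/2}\le\int_0^nx^{-1/2}\,dx=2\sqrt n.\tag{4}$$

The first theorem bounds the cumulative squared error, which is all that the regret bound requires. The MSE bound follows with the same constant.

**Theorem 1** *Under Assumptions 1–4, run Algorithm 1 with $a_n=\gamma/n$ and $c_n=\delta n^{-1/4}$, where $\gamma>1/(4B_1)$ and $\delta>0$. There is a constant $\lambda>0$ such that, for every $n\ge1$,*

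$$\sum_{k=1}^n\mathrm E\|\mathbf x_k-\mathbf x^*\|^2\le\lambda\sqrt n\qquad\text{and}\qquad\mathrm E\|\mathbf x_n-\mathbf x^*\|^2\le\frac\lambda{\sqrt n}.$$

*Proof* Write $\mathbf z_n=\mathbf x_n-\mathbf x^*$, $b_n=\mathrm E\|\mathbf z_n\|^2$ and $S_n=b_1+\dots+b_n$. These are finite because $\Omega$ is bounded. Let $\varepsilon=\min\{\gamma B_1-\frac14,\frac12\}>0$.

By Equation (2), each coordinate of the bias $\mathbf h_n=\mathrm E[\mathbf G_n\mid\mathbf x_n]-\nabla f(\mathbf x_n)$ is at most $B_2c_n/2$ in absolute value. By Assumption 1, each coordinate of $\mathbf G_n$ has second moment at most $4M/c_n^2$. Projection onto $\Omega$ does not increase the distance to $\mathbf x^*$. Hence, by Equation (3) and Young's inequality $-2\gamma\mathbf h^{\mathrm T}\mathbf z\le\varepsilon\|\mathbf z\|^2+\gamma^2\|\mathbf h\|^2/\varepsilon$,

$$\begin{aligned}
nb_{n+1}&\le nb_n-2\gamma\,\mathrm E[(\nabla f(\mathbf x_n)+\mathbf h_n)^{\mathrm T}\mathbf z_n]+\frac{\gamma^2}n\mathrm E\|\mathbf G_n\|^2\\
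&\le(n-2\gamma B_1+\varepsilon)\,b_n+\frac K{\sqrt n},
\qquad K:=d\gamma^2\left(\frac{B_2^2\delta^2}{4\varepsilon}+\frac{4M}{\delta^2}\right).
\end{aligned}\tag{5}$$

The coefficient of $b_n$ is at most $(n-1)+(\frac12-\varepsilon)$. The differences $nb_{n+1}-(n-1)b_n$ telescope, so Equation (4) gives

$$nb_{n+1}\le\left(\tfrac12-\varepsilon\right)S_n+2K\sqrt n.\tag{6}$$

Fix $N$, and let $L=\max_{n\le N}S_n/\sqrt n$ be attained at $n=m$. For $n<m$, Equation (6) gives $b_{n+1}\le[(\frac12-\varepsilon)L+2K]/\sqrt n$. Summing with Equation (4),

$$L=\frac{S_m}{\sqrt m}\le b_1+(1-2\varepsilon)L+4K.\tag{7}$$

Thus $L\le\lambda:=(b_1+4K)/(2\varepsilon)$. Since $N$ is arbitrary, the first bound follows.

For the second, $b_1=S_1\le\lambda$. Substituting $S_n\le\lambda\sqrt n$ and $2K\le\varepsilon\lambda$ in Equation (6) gives $b_{n+1}\le\lambda/(2\sqrt n)\le\lambda/\sqrt{n+1}$. ∎

> *Remark* 2 The proof departs from the stochastic approximation arguments after Equation (5). Those arguments carry a trial bound $\lambda n^{-1/2}$ from $n$ to $n+1$. This requires a sign condition on the contraction factor, a tangent-line estimate for $x^{-1/2}$, and a choice of $\lambda$ that makes the step close, which Hong et al. (2020) find by solving a quadratic equation. Equation (4) is then still needed to obtain the regret. Here Equation (4) also does the work of those steps, and $\lambda$ is read off from Equation (7). The restriction $\gamma<1/(2B_1)$, which served only to ensure the sign condition, does not arise.

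The main theorem now follows from smoothness.

**Theorem 2** *Under the conditions of Theorem 1, there are constants $\kappa_1,\kappa_2>0$ such that $R(T)\le\kappa_1\sqrt T+\kappa_2$ for every $T\ge1$.*

*Proof* By Equation (2) and $\nabla f(\mathbf x^*)=\mathbf 0$, for $i=0,\dots,d$,

$$f(\mathbf x_n+c_n\mathbf e_i)-f(\mathbf x^*)\le\tfrac12B_2\|\mathbf z_n+c_n\mathbf e_i\|^2\le B_2(\|\mathbf z_n\|^2+c_n^2).$$

The first $T$ periods lie in the first $N=\lceil T/(d+1)\rceil\le(T+d)/(d+1)$ iterations. By the first bound of Theorem 1 and Equation (4),

$$R(T)\le(d+1)B_2\sum_{n=1}^N(b_n+c_n^2)\le(d+1)B_2(\lambda+2\delta^2)\sqrt N\le\kappa_1\sqrt{T+d},$$

where $\kappa_1=B_2(\lambda+2\delta^2)\sqrt{d+1}$. Take $\kappa_2=\kappa_1\sqrt d$. ∎

> *Remark* 3 The bias and the noise enter Equation (6) only through their partial sums. The same proofs therefore apply, with different constants, to any bounded positive sequence $\{c_n\}$ such that $\sum_{k\le n}[c_k^2+1/(kc_k^2)]=\mathcal O(\sqrt n)$. Such a sequence need not tend to zero. For example, one may take $c_n=1$ when $n$ is a perfect square and $c_n=n^{-1/4}$ otherwise.

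## 3 | MULTI-PRODUCT DYNAMIC PRICING

In each period, a seller posts a price vector $\mathbf p$ for $d$ products and observes a demand vector $\mathbf D(\mathbf p)$. Given the past, the distribution of this vector depends only on $\mathbf p$, and it is unknown to the seller. The revenue is $\Theta(\mathbf p)=\mathbf p^{\mathrm T}\mathbf D(\mathbf p)$, with mean $\theta(\mathbf p)$. Let $\mathbf p^*$ maximize $\theta$ over $\Omega$.

The KW pricing policy $\Psi^{\mathrm{KW}}$ of Hong et al. (2020) is Algorithm 1 applied to $-\Theta$. In iteration $n$ it posts $\mathbf p_n,\mathbf p_n+c_n\mathbf e_1,\dots,\mathbf p_n+c_n\mathbf e_d$ and then takes a projected step along the estimated revenue gradient. If $\widetilde{\mathbf p}_t$ denotes the price posted in period $t$, its regret is

$$R(T,\Psi^{\mathrm{KW}})=\sum_{t=1}^T\mathrm E[\theta(\mathbf p^*)-\theta(\widetilde{\mathbf p}_t)].$$

**Theorem 3** *With $\Omega_+$ as in Remark 1, assume the following:*

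1. *$\Omega$ is compact and convex, with $\mathbf p^*$ in its interior;*
2. *on $\Omega_+$, $\mathrm E[\mathbf D(\mathbf p)]$ has continuous second derivatives and $\mathrm E\|\mathbf D(\mathbf p)\|^2$ is bounded;*
3. *$\theta$ is strongly concave on $\Omega$ with constant $B_1$.*

*Run the KW pricing policy with $a_n$ and $c_n$ as in Theorem 1. There are constants $\lambda,\kappa_1,\kappa_2>0$ such that, for all $n,T\ge1$,*

$$\mathrm E\|\mathbf p_n-\mathbf p^*\|^2\le\lambda n^{-1/2}\qquad\text{and}\qquad R(T,\Psi^{\mathrm{KW}})\le\kappa_1\sqrt T+\kappa_2.$$

*Proof* Take $F=-\Theta$. Assumption 1 holds because $\mathrm E[\Theta(\mathbf p)^2]\le\|\mathbf p\|^2\,\mathrm E\|\mathbf D(\mathbf p)\|^2$ and $\Omega_+$ is bounded. Assumption 2 holds because $\theta(\mathbf p)=\mathbf p^{\mathrm T}\mathrm E[\mathbf D(\mathbf p)]$. Conditions 3 and 1 give Assumptions 3 and 4. Now apply Theorems 1 and 2. ∎

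> *Remark* 4 The condition $\gamma>1/(4B_1)$, which permits the absorption in Equation (7), cannot be relaxed to allow equality. Take $d=1$, $\Omega=[\frac12,\frac32]$ and the noiseless demand $D(p)=1-p/2$, so that $p^*=1$ and $B_1=1$. Let $p_1=1$, $\gamma=\frac14$ and $\delta=\frac12$. Then $y_n=1-p_n$ satisfies
> $$y_{n+1}=\left(1-\frac1{4n}\right)y_n+\frac1{4n}\cdot\frac{c_n}2.$$
> This keeps $y_n$ in $[0,\frac14]$, so the projection never acts. Since $1-\frac1{4n}\ge(1-\frac1n)^{1/4}$, we have $n^{1/4}y_{n+1}\ge(n-1)^{1/4}y_n+\frac1{16n}$, and hence $y_{n+1}\ge\frac1{16}n^{-1/4}\log n$. Every period has nonnegative regret, and the first period of iteration $n$ has regret $y_n^2/2$. The total is therefore at least of order $\sqrt T(\log T)^2$.

## 4 | CONCLUSIONS

We have proved the finite-time MSE and regret bounds of Hong et al. (2020) by telescoping one inequality and absorbing the remainder. The proof covers every $\gamma>1/(4B_1)$, and the bounds can fail at $\gamma=1/(4B_1)$. Theorem 1 uses the gradient estimator only through the partial sums of $\mathrm E\|\mathbf h_n\|^2$ and $\mathrm E\|\mathbf G_n\|^2/n$. It therefore extends to any other estimator for which both sums are $\mathcal O(\sqrt n)$.
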